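# On the Spectrum of the Symmetric Conic Quadratic Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Eigenvalue Problems, Complementarity Problems, Convex Cones, Inverse Problems.

**Mathematics Subject Classification:** 15A18, 15A29, 90C33, 52A20

## Abstract

We consider the Conic Quadratic Eigenvalue Complementarity Problem over a pointed, closed and convex cone in $\mathbb R^n$, with symmetric matrices $A,B,C$ such that $A$ and $-C$ are positive definite. It is known to have a positive and a negative eigenvalue. We show that every compact set which omits zero and has points of both signs is the spectrum of such a problem, but that no fixed dimension suffices for all these sets. If $-\nu$ is the least eigenvalue, then any eigenvalues $\nu\le\lambda_1<\dots<\lambda_m$ satisfy

$$\sum_{i=1}^{m-1}\frac{\sqrt{\lambda_{i+1}}-\sqrt{\lambda_i}}{\sqrt{\lambda_{i+1}}+\sqrt{\lambda_i}}\le 2(n-1),$$

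and the constant is optimal for every $n$. This inequality determines, up to an absolute factor, the least dimension in which a given set is a spectrum. No bound in terms of $n$ holds if $A$ is only strictly copositive on the cone, or if $B$ is not symmetric.

## 1 Introduction

Throughout, a *cone* is a nonzero, pointed, closed and convex cone $\mathcal K\subset\mathbb R^n$, and $\mathcal K^*$ is its dual. For $A,B,C\in\mathbb R^{n\times n}$, put $Q(\lambda)=\lambda^2A+\lambda B+C$. The *Conic Quadratic Eigenvalue Complementarity Problem* (CQEiCP) asks for $\lambda\in\mathbb R$ and $x,w\in\mathbb R^n$ with

$$w=Q(\lambda)x,\tag{1.1}$$

$$x\in\mathcal K,\quad w\in\mathcal K^*,\tag{1.2}$$

$$x^tw=0,\quad x\ne0.\tag{1.3}$$

We call $\lambda$ an *eigenvalue*, $x$ an *eigenvector*, and the set of all eigenvalues the *spectrum*. In the linear case $Q(\lambda)=\lambda I-R$, the spectrum is denoted by $\sigma(R,\mathcal K)$. A matrix $M$ is *$\mathcal K$-copositive* if $x^tMx\ge0$ on $\mathcal K$, and *strictly* so if equality holds only at $x=0$.

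CQEiCP was introduced by Seeger [11]. Brás, Fukushima, Iusem and Júdice [1, Theorem 2.7] proved that there are eigenvalues of both signs when $A$ is strictly $\mathcal K$-copositive and $Cx\notin\mathcal K^*$ for all nonzero $x\in\mathcal K$. Their computational approach concerns the instances where $A,B,C$ are symmetric and $A,-C$ are positive definite (PD). We call these instances *definite*, and ask how much more can be said about their spectra.

The spectrum of the linear problem is finite for polyhedral cones and may be infinite for other cones [12]. Iusem and Seeger [5] obtained an uncountable spectrum for the related problem of critical angles. For symmetric linear problems, Nishijima [8] has recently proved uniform cardinality bounds for each cone definable in an o-minimal structure. Localization sets in terms of the matrix entries are given for the orthant in [10], and Gajardo and Seeger [4] study numerically the construction of matrices with prescribed Pareto or Lorentz eigenvalues. We are not aware of earlier results on the dimension needed to realize a given quadratic spectrum.

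In Section 2 we show that the negative eigenvalues of a definite instance restrict the positive ones. For $0<s<t$, let

$$\theta(s,t)=\frac{\sqrt t-\sqrt s}{\sqrt t+\sqrt s}=\tanh\Big(\frac14\log\frac ts\Big).$$

If $-\nu$ is the least eigenvalue, then the sum of $\theta$ along any increasing sequence of eigenvalues in $[\nu,\infty)$ is at most $2(n-1)$. Thus these eigenvalues occupy $O(n)$ orders of magnitude, whatever their number, the cone and the conditioning of the matrices.

In Section 3 we prove that, up to absolute constants, this is the only restriction. Call $S\subset\mathbb R$ *admissible* if it is compact, omits $0$ and has points of both signs. When $\max S\ge\nu:=-\min S$, define

$$\Theta(S)=\sup\Big\{\sum_{i=1}^{m-1}\theta(\lambda_i,\lambda_{i+1}):\ m\ge1,\ \lambda_i\in S,\ \nu\le\lambda_1<\dots<\lambda_m\Big\}.$$

Otherwise put $\Theta(S)=\Theta(-S)$. This number is finite, because $\theta(s,t)\le\frac14\log(t/s)$. Let $n(S)$ be the least dimension of a definite instance whose spectrum is exactly $S$. We prove that every admissible set satisfies

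$$1+\tfrac12\Theta(S)\le n(S)\le102+282\,\Theta(S),\tag{1.4}$$

and we compute $n(S)$ exactly for a family of finite sets.

Section 4 examines which hypotheses are needed, and Section 5 contains some closing comments.

## 2 A bound on the spread of the spectrum

We first collect some elementary facts. The functions $p_\pm$ below are the classical Rayleigh functionals of [2]. Note that replacing $B$ by $-B$ reflects the spectrum about $0$.

**Proposition 2.1.** Let $A,B,C$ be symmetric, with $A$ PD and $-C$ strictly $\mathcal K$-copositive. Then the spectrum is admissible. If $-\nu$ is its least element, then $Q(-\nu)$ is $\mathcal K$-copositive.

*Proof.* For a unit vector $x\in\mathcal K$, the polynomial $x^tQ(\lambda)x$ has roots $p_-(x)<0<p_+(x)$, which are continuous in $x$. By (1.3), every eigenvalue is a value of $p_-$ or $p_+$. The unit vectors of $\mathcal K$ form a compact set, so the spectrum is compact and omits $0$.

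Let $\bar x$ minimize $p_-$, and put $\bar\lambda=p_-(\bar x)$. Then $x^tQ(\bar\lambda)x\ge0$ on $\mathcal K$, with equality at $\bar x$. The first order optimality condition gives $Q(\bar\lambda)\bar x\in\mathcal K^*$. Hence $\bar\lambda$ is an eigenvalue, necessarily the least one. In the same way, $\max p_+$ is an eigenvalue. □

The weights in the next proposition are known from the theory of magnitude of finite subsets of the line [6, 7]. We include the short verification.

**Proposition 2.2.** Let $0<\lambda_1<\dots<\lambda_m$. Put $\theta_0=\theta_m=1$ and $\theta_i=\theta(\lambda_i,\lambda_{i+1})$ for $0<i<m$. Define

$$\omega_i=\frac{\theta_{i-1}+\theta_i}2,\qquad Z_{ij}=\sqrt{\frac{\min\{\lambda_i,\lambda_j\}}{\max\{\lambda_i,\lambda_j\}}}.$$

i) $\sum_i\omega_i=1+\sum_{i=1}^{m-1}\theta_i$, and $\sum_jZ_{ij}\omega_j=1$ for every $i$.

ii) $\sum_{i,j}Z_{ij}\xi_i\xi_j\le\sum_i\xi_i^2/\omega_i$ for all $\xi\in\mathbb R^m$.

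iii) Let $G\in\mathbb R^{m\times m}$ be symmetric with at most $\kappa$ positive eigenvalues. If $d_i>0$ and $z^tGz\le2\sum_id_iz_i^2$ for all $z$, then $\sum_iG_{ii}/d_i\le2\kappa$.

*Proof.* The first identity in (i) is immediate. With $r_j=\sqrt{\lambda_j}$, for $0<j<m$ we have

$$\theta_j(r_j+r_{j+1})=r_{j+1}-r_j,\qquad\theta_j(r_j^{-1}+r_{j+1}^{-1})=r_j^{-1}-r_{j+1}^{-1}.$$

Telescoping gives

$$\sum_{j\le i}\omega_jr_j=\frac{r_i(1+\theta_i)}2,\qquad\sum_{j\ge i}\frac{\omega_j}{r_j}=\frac{1+\theta_{i-1}}{2r_i}.$$

Therefore $\sum_jZ_{ij}\omega_j=\frac12(1+\theta_i)+\frac12(1+\theta_{i-1})-\omega_i=1$.

Item (ii) follows from (i) and the inequality $2\xi_i\xi_j\le\xi_i^2\omega_j/\omega_i+\xi_j^2\omega_i/\omega_j$.

For (iii), the matrix $(G_{ij}/\sqrt{d_id_j})$ has at most $\kappa$ positive eigenvalues, none larger than $2$. So its trace is at most $2\kappa$. □

We can now prove the main inequality.

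**Theorem 2.3.** *Consider a definite instance over a cone in $\mathbb R^n$, with least eigenvalue $-\nu$. Let $\nu\le\lambda_1<\dots<\lambda_m$ belong to its spectrum, and let $\kappa$ be the number of negative eigenvalues, in the ordinary sense, of the matrix $Q(\lambda_1)$. Then*

$$\sum_{i=1}^{m-1}\theta(\lambda_i,\lambda_{i+1})\le2\kappa\le2(n-1).\tag{2.1}$$

*Proof.* Replacing $(A,B,C)$ by $(\nu^2A,\nu B,C)$, we may assume that $\nu=1$. Take eigenvectors $x_i$ for $\lambda_i$ with $x_i^tAx_i=1$. Since $x_1^tQ(\lambda_1)x_1=0$, we have $\kappa\le n-1$. Write $i\wedge j=\min\{i,j\}$ and

$$a_{ij}=x_i^tAx_j,\quad q_{ij}=x_i^tQ(-1)x_j,\quad c_{ij}=-x_i^tCx_j,\quad k_i=1+\frac1{\lambda_i}.$$

Then $|a_{ij}|\le1$, the matrix $(c_{ij})$ is positive semidefinite, and $2\ge k_1>\dots>k_m$. By Proposition 2.1,

$$\sum_{i,j}\xi_i\xi_jq_{ij}\ge0\quad\text{for all }\xi\ge0.\tag{2.2}$$

Using the identity $Q(\lambda)/\lambda=(\lambda+1)A-Q(-1)+(1+1/\lambda)C$, define

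$$N_{ij}:=\frac{x_i^tQ(\lambda_{i\wedge j})x_j}{\lambda_{i\wedge j}}=(\lambda_{i\wedge j}+1)a_{ij}-q_{ij}-k_{i\wedge j}c_{ij}.\tag{2.3}$$

Symmetry and (1.2)–(1.3) give $N_{ij}\ge0$ and $N_{ii}=0$. As $q_{ii}\ge0$, we get $k_ic_{ii}\le\lambda_i+1$, that is, $c_{ii}\le\lambda_i$. Consequently

$$|c_{ij}|\le\sqrt{\lambda_i\lambda_j}.\tag{2.4}$$

We will apply Proposition 2.2(iii) to the matrix

$$G_{ij}=(\lambda_{i\wedge j}-\lambda_1)a_{ij}-N_{ij},$$

whose diagonal entries are $G_{ii}=\lambda_i-\lambda_1$.

First we count its positive eigenvalues. By (2.3),

$$G_{ij}=-\frac{x_i^tQ(\lambda_1)x_j}{\lambda_1}-(k_1-k_{i\wedge j})c_{ij}.$$

The first term defines a matrix with at most $\kappa$ positive eigenvalues. The numbers $k_1-k_{i\wedge j}=\min\{k_1-k_i,k_1-k_j\}$ form the Gram matrix of the indicator functions of the intervals $[0,k_1-k_i]$. By the Schur product theorem, the matrix $((k_1-k_{i\wedge j})c_{ij})$ is positive semidefinite. Hence $G$ has at most $\kappa$ positive eigenvalues.

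Next we bound its quadratic form. Let $z\in\mathbb R^m$ and $\xi_i=|z_i|$. Since $N_{ij}\ge0$,

$$z^tGz\le\sum_{i,j}\xi_i\xi_j(\lambda_{i\wedge j}-\lambda_1+N_{ij}).$$

Substitute (2.3), use (2.2), and add the nonnegative number $\sum_{i,j}\xi_i\xi_jk_ik_jc_{ij}$. This gives

$$z^tGz\le\sum_{i,j}\xi_i\xi_j\big[2\lambda_{i\wedge j}+1-\lambda_1+(k_ik_j-k_{i\wedge j})c_{ij}\big].$$

For $i\le j$ we have $0<k_ik_j-k_i=k_i/\lambda_j\le2/\lambda_j$. So, by (2.4), the last term in the bracket is at most $2Z_{ij}$. Moreover $1-\lambda_1\le0$ and $\lambda_{i\wedge j}=Z_{ij}\sqrt{\lambda_i\lambda_j}$. Two applications of Proposition 2.2(ii) yield

$$z^tGz\le2\sum_{i,j}Z_{ij}\xi_i\xi_j\big(\sqrt{\lambda_i\lambda_j}+1\big)\le2\sum_i\frac{\lambda_i+1}{\omega_i}z_i^2.$$

It follows from Proposition 2.2(iii) that

$$\sum_i\omega_i\frac{\lambda_i-\lambda_1}{\lambda_i+1}\le2\kappa.\tag{2.5}$$

Finally, since $\lambda_1\ge1$ and $0<Z_{1i}\le1$,

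$$\frac{\lambda_i-\lambda_1}{\lambda_i+1}\ge\frac{\lambda_i-\lambda_1}{\lambda_i+\lambda_1}=\frac{1-Z_{1i}^2}{1+Z_{1i}^2}\ge1-Z_{1i}.$$

By Proposition 2.2(i), the left hand side of (2.5) is therefore at least $\sum_i\omega_i-1=\sum_{i=1}^{m-1}\theta_i$. □

**Corollary 2.4.** Let $S$ be the spectrum of a definite instance in $\mathbb R^n$, and let $\nu=-\min S$. For every $g>1$, the set $S\cap[\nu,\infty)$ is covered by at most $1+2(n-1)/\theta(1,g)$ intervals of the form $[t,gt]$. In particular, $4n-3$ intervals $[t,9t]$ suffice, and

$$\int_{S\cap[\nu,\infty)}\frac{d\lambda}\lambda\le8(n-1).$$

*Proof.* As long as the sets involved are nonempty, define

$$\lambda_1=\min\big(S\cap[\nu,\infty)\big),\qquad\lambda_{i+1}=\min\big(S\cap[g\lambda_i,\infty)\big).\tag{2.6}$$

The intervals $[\lambda_i,g\lambda_i]$ form a cover, and $\theta(\lambda_i,\lambda_{i+1})\ge\theta(1,g)$. Their number is thus bounded by (2.1). Each contributes at most $\log g$ to the integral, and $\log g/\theta(1,g)\to4$ as $g\downarrow1$. □

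## 3 Instances with a prescribed spectrum

Our instances are assembled from blocks. If $\mathcal K$ is a product of cones and $A,B,C$ are block diagonal accordingly, then the spectrum is the union of the spectra of the blocks. Indeed, $x^tw$ is a sum of nonnegative terms, one per block, so each nonzero block of an eigenvector solves its own problem. Conversely, an eigenvector of one block can be completed with zeros.

For a nonempty compact convex set $D\subset\mathbb R^{n-1}$, consider the cone

$$\mathcal K_D=\{\tau(1,y):\tau\ge0,\ y\in D\}.$$

Call $y\in D$ *stationary* if $y^t(z-y)\le0$ for all $z\in D$. Let $V(D)$ be the set of values $\|y\|^2$ at stationary points.

**Proposition 3.1.** Let $r_0<r_1$ and $R=\operatorname{diag}(r_0,r_1,\dots,r_1)$. Define $\psi:[r_0,r_1)\to[0,\infty)$ by $\psi(\rho)=(\rho-r_0)/(r_1-\rho)$. Then

$$\sigma(R,\mathcal K_D)=\psi^{-1}(V(D)),\qquad\sigma(-R,\mathcal K_D)=\Big\{-\psi^{-1}\big(\min_{y\in D}\|y\|^2\big)\Big\}.$$

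*Proof.* For $y,z\in D$,

$$(1,z)^t(\rho I-R)(1,y)=\rho-r_0-(r_1-\rho)y^tz.$$

This vanishes at $z=y$ exactly when $\rho=\psi^{-1}(\|y\|^2)$, and it then equals $(r_1-\rho)y^t(y-z)$. It is nonnegative for all $z\in D$ exactly when $y$ is stationary. It is nonpositive for all $z\in D$ exactly when $y$ is the projection of $0$ onto $D$. □

We begin with finite sets.

**Proposition 3.2.** For $\nu>0$ and $0<\lambda_1<\dots<\lambda_m$, the set $\{-\nu,\lambda_1,\dots,\lambda_m\}$ is the spectrum of a definite instance of dimension $n=\lceil(m+1)/2\rceil$.

*Proof.* For $m=1$, take $Q(\lambda)=(\lambda+\nu)(\lambda-\lambda_1)$ and $\mathcal K=\mathbb R_+$. For $m\ge2$, use Proposition 3.1 with $r_0=\lambda_1$ and $r_1>\lambda_m$. Since $2(n-1)\ge m-1$, we can list $\psi(\lambda_2),\dots,\psi(\lambda_m)$ as $s_1^\pm,\dots,s_{n-1}^\pm$, with a repetition if necessary. Put $D=\{y:F(y)\le1\}$, where

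$$F(y)=\sum_{j=1}^{n-1}\Big(\frac{\max\{y_j,0\}^2}{s_j^+}+\frac{\min\{y_j,0\}^2}{s_j^-}\Big).$$

The function $F$ is convex and continuously differentiable. So the stationary points are $0$ and the points with $F(y)=1$ and $y=\frac\alpha2\nabla F(y)$ for some $\alpha>0$. At such a point $\|y\|^2=\alpha$, and any nonzero coordinate shows that $\alpha$ is one of the $s_j^\pm$. All these values occur on the coordinate axes. Hence $\sigma(R,\mathcal K_D)=\{\lambda_1,\dots,\lambda_m\}$.

Take $Q(\lambda)=(\lambda+\nu)(\lambda I-R)$. This instance is definite because $R$ is PD. Its positive eigenvalues are the $\lambda_i$. For $\lambda\le0$ the matrix $\lambda I-R$ is negative definite, so the only other eigenvalue is $-\nu$. □

Infinite sets require a different block. Its construction uses digit expansions, in the manner of Whitney's example [13]; see [3] for a related phenomenon for distance functions. We write $e=(1,1,1,1)^t$, and $u_+$ for the componentwise positive part of $u$.

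**Proposition 3.3.** Let $T\subset(0,\infty)$ be nonempty and compact, with $\max T\le\frac{11}{10}\min T$, and let $0<\varepsilon\le\frac1{10}\min T$. There is a compact convex set $D\subset\mathbb R^5$ with $V(D)=T$ and $\min_{y\in D}\|y\|^2=\varepsilon$.

*Proof.* By scaling, assume that $T\subset[10,11]$ and $\varepsilon\le1$. For each $s\in T$, fix an expansion $s=10+\sum_{k\ge1}\delta_k(s)16^{-k}$ with digits in $\{0,\dots,15\}$. Let $b(\delta)\in\{0,1\}^4$ be the vector of binary digits of $\delta$, and put

$$\varphi(s)=-\tfrac32e+6\sum_{k\ge1}4^{-k}\,b(\delta_k(s))\in\big[-\tfrac32,\tfrac12\big]^4.$$

Let $s<t$ in $T$, and let $k$ be the first position where their digits differ. Then $\delta_k(s)<\delta_k(t)$ and $t-s\le16^{1-k}$. Some binary digit equals $1$ in $\delta_k(t)$ and $0$ in $\delta_k(s)$. The corresponding coordinate of $\varphi(t)-\varphi(s)$ is at least $6\cdot4^{-k}-6\sum_{j>k}4^{-j}=4^{1-k}$. Hence

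$$t\le s+\|(\varphi(t)-\varphi(s))_+\|^2\quad\text{for all }s,t\in T,\tag{3.1}$$

the case $t\le s$ being trivial.

Let $\Omega=[-\frac32,\frac32]^4$, on which $\|u\|^2\le9$. Define

$$f(u)=\min\Big\{\max T,\ \inf_{s\in T}\big(s+\|(u-\varphi(s))_+\|^2\big)\Big\}\ge10,$$

$$D=\{(u,v)\in\Omega\times\mathbb R:\ v\ge\sqrt\varepsilon,\ \|u\|^2+v^2\le f(u)\}.$$

The last constraint says that $\|u\|^2+v^2\le\max T$ and that, for all $s\in T$,

$$F_s(u,v):=\|u\|^2+v^2-s-\|(u-\varphi(s))_+\|^2\le0.$$

Each $F_s$ is convex and continuously differentiable, since it is separable and $\partial F_s/\partial u_i=2\min\{u_i,\varphi_i(s)\}$. Thus $D$ is compact and convex. It contains $(0,\sqrt\varepsilon)$, so $\min_{y\in D}\|y\|^2=\varepsilon$.

We first prove that $T\subset V(D)$. For $s\in T$, let $y=\big(\varphi(s),\sqrt{s-\|\varphi(s)\|^2}\big)$. By (3.1), $f(\varphi(s))=s$, and so $y\in D$. Moreover $F_s(y)=0$ and $\nabla F_s(y)=2y$. Convexity gives $2y^t(z-y)\le F_s(z)\le0$ for all $z\in D$. Hence $y$ is stationary, and $\|y\|^2=s$.

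Conversely, let $y=(u,v)$ be stationary. Then $\|y\|^2=f(u)$, for otherwise we could increase $v>0$ within $D$. Suppose that $\eta:=\operatorname{dist}(f(u),T)>0$. Then $f(u)\le\max T-\eta$. If some $u_i$ were equal to $\frac32$, every term in the infimum would be at least $11$, giving $f(u)=\max T$. Therefore $u+\tau e\in\Omega$ for small $\tau\ge0$.

Each $s\in T$ satisfies $s\ge f(u)+\eta$ or $s\le f(u)-\eta$. In the second case $\|(u-\varphi(s))_+\|^2\ge\eta$, and hence

$$\|(u+\tau e-\varphi(s))_+\|^2\ge\|(u-\varphi(s))_+\|^2+2\tau\sqrt\eta.$$

It follows that $f(u+\tau e)\ge f(u)+2\tau\sqrt\eta$ whenever $0\le2\tau\le\sqrt\eta$. So, for small $\tau\ge0$, the smooth curve

$$y(\tau)=\Big(u+\tau e,\ \sqrt{f(u)+2\tau\sqrt\eta-\|u+\tau e\|^2}\Big)$$

lies in $D$; note that the radicand is at least $1$. It satisfies $y(0)=y$ and $y^ty'(0)=\sqrt\eta>0$, which contradicts stationarity. Thus $\|y\|^2\in T$. □

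**Corollary 3.4.**

i) Let $T\subset\mathbb R$ be nonempty and compact, and let $r<\min T$ satisfy $\max T-r<\frac{11}{10}(\min T-r)$. There are a cone $\mathcal K\subset\mathbb R^6$ and a diagonal matrix $R$ with $\sigma(R,\mathcal K)=T$ and $\sigma(-R,\mathcal K)=\{-r\}$.

ii) Let $T\subset(0,\infty)$ be nonempty and compact, and let $\nu>0$ satisfy $\max T+\nu<\frac{11}{10}(\min T+\nu)$. For every sufficiently small $\gamma>0$, the set $T\cup\{-\nu\}$ is the spectrum of an instance in $\mathbb R^6$ with $A=I$, $B$ diagonal and $C=-\gamma I$.

*Proof.* For (i), let $r_0\uparrow r$ and $r_1\to\infty$ in Proposition 3.1. Then

$$\frac{\psi(\max T)}{\psi(\min T)}\to\frac{\max T-r}{\min T-r},\qquad\frac{\psi(r)}{\psi(\min T)}\to0.$$

For suitable $r_0,r_1$, Proposition 3.3 therefore applies to $\psi(T)$ and $\varepsilon=\psi(r)$. Proposition 3.1 gives both spectra.

For (ii), let $h(\lambda)=\lambda-\gamma/\lambda$. This function is odd, and it is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. For small $\gamma$, item (i) applies to $h(T)$ and $r=-h(\nu)$. Taking $B=-R$, we get $Q(\lambda)=\lambda(h(\lambda)I-R)$. A number $\lambda>0$ is an eigenvalue exactly when $h(\lambda)\in\sigma(R,\mathcal K)=h(T)$. A number $\lambda<0$ is an eigenvalue exactly when $h(-\lambda)\in\sigma(-R,\mathcal K)=\{h(\nu)\}$. Zero is excluded by Proposition 2.1. □

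Combining these blocks with Theorem 2.3, we obtain our result on the inverse problem.

**Theorem 3.5.**

*i) The spectra of definite instances are exactly the admissible sets. Every admissible $S$ satisfies*

$$1+\tfrac12\Theta(S)\le n(S)\le102+282\,\Theta(S).$$

*The upper bound holds even if we require $A=I$, $B$ diagonal and $C$ a negative multiple of $I$.*

*ii) If $S=\{-\nu,\lambda_1,\dots,\lambda_m\}$ with $\lambda_1\ge\nu>0$ and $\lambda_{i+1}\ge4m^2\lambda_i$ for all $i<m$, then $n(S)=\lceil(m+1)/2\rceil$.*

*iii) For every $n$, the constant $2(n-1)$ in (2.1) is the least possible.*

*Proof.* For (i), spectra are admissible by Proposition 2.1. Let $S$ be admissible. After a reflection we may assume that $\beta:=\max S\ge\nu:=-\min S$. The lower bound is Theorem 2.3.

For the upper bound, put $g=2^{1/8}$. Then $g<\frac{11}{10}$ and $\theta(1,g)>\frac1{47}$. We cover $S$ by three families of compact pieces, discarding empty ones.

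- The set $S\cap(0,\nu]$ is covered by the eight pieces $\{\lambda\in S:\ g^{j-1}\nu\le\lambda+\nu\le g^j\nu\}$, $1\le j\le8$.
- The set $S\cap[\nu,\infty)$ is covered by the pieces $S\cap[\lambda_i,g\lambda_i]$, with $\lambda_i$ as in (2.6). There are at most $1+47\,\Theta(S)$ of them.
- Since $\nu\le\beta$, the negative part of $S$ is covered by the eight pieces $\{\lambda\in S:\ g^{j-1}\beta\le\beta-\lambda\le g^j\beta\}$, $1\le j\le8$.

For a piece $T$ of the first two families, Corollary 3.4(ii) gives a block with spectrum $T\cup\{-\nu\}$. For a piece $T$ of the third family, apply the corollary to $-T$ with $\beta$ in place of $\nu$, and change the sign of $B$. This gives a block with spectrum $T\cup\{\beta\}$. A single small $\gamma$ serves for all blocks. Since $-\nu,\beta\in S$, the product of the blocks has spectrum $S$. Its dimension is at most $6(17+47\,\Theta(S))$.

For (ii), the case $m=1$ is covered by Proposition 3.2. For $m\ge2$,

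$$\Theta(S)\ge(m-1)\frac{2m-1}{2m+1}>m-2.$$

So the integer $2(n(S)-1)$ is at least $m-1$. Proposition 3.2 gives the matching upper bound.

For (iii), apply Proposition 3.2 with $m=2n-1$, $\nu=1$ and $\lambda_i=L^i$, and let $L\to\infty$. □

**Remark 3.6.** For $S_L=\{-1\}\cup[1,L]$ we have $\Theta(S_L)=\frac14\log L$. Hence $n(S_L)\ge1+\frac18\log L$, and $\log L$ is the true order of growth. Adding the single point $-L$ makes $\Theta$ vanish, so the enlarged set is realized in dimension at most $102$ for every $L\ge1$. The dimension is thus governed by the relative position of the two halves of the spectrum.

## 4 The role of the hypotheses

The threshold $\nu$ in Theorem 2.3 has the correct order. By Corollary 3.4(ii), any nonempty compact subset of $(0,\nu/10)$ is the positive part of the spectrum of a definite instance in $\mathbb R^6$ whose only negative eigenvalue is $-\nu$.

We now consider the three matrices in turn. Definiteness of $-C$ can be relaxed at the price of a larger constant.

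**Proposition 4.1.** Under the hypotheses of Proposition 2.1, any eigenvalues $\nu\le\lambda_1<\dots<\lambda_m$ satisfy $\sum_{i=1}^{m-1}\theta(\lambda_i,\lambda_{i+1})\le4n-1$.

*Proof.* We keep the normalization and notation of the proof of Theorem 2.3. Relations (2.2), (2.3), $N_{ij}\ge0$ and $N_{ii}=0$ remain valid. Put $b_0=\frac12$ and $b_i=1/k_i$, so that $b_0\le b_1<\dots<b_m<1$. Dividing (2.3) by $k_{i\wedge j}$ gives

$$b_{i\wedge j}q_{ij}+c_{ij}\le\lambda_{i\wedge j},$$

with equality for $i=j$. For $\xi\ge0$, (2.2) implies

$$\sum_{i,j}\xi_i\xi_j(b_{i\wedge j}-b_0)q_{ij}=\sum_{l=1}^m(b_l-b_{l-1})\sum_{i,j\ge l}\xi_i\xi_jq_{ij}\ge0.$$

The matrix $G_{ij}=\frac12q_{ij}+c_{ij}$ has rank at most $n$, and $G_{ii}\ge\lambda_i/2$. By copositivity, the two displays above and Proposition 2.2(ii),

$$0\le\xi^tG\xi\le\sum_{i,j}\xi_i\xi_j\lambda_{i\wedge j}\le\sum_i\frac{\lambda_i\xi_i^2}{\omega_i}\qquad(\xi\ge0).$$

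Write any $z$ as $\xi-\zeta$, with $\xi,\zeta\ge0$ of disjoint supports. Then

$$z^tGz=2\xi^tG\xi+2\zeta^tG\zeta-(\xi+\zeta)^tG(\xi+\zeta)\le2\sum_i\frac{\lambda_iz_i^2}{\omega_i}.$$

Proposition 2.2(iii) gives $\sum_i\omega_i\le4n$, and Proposition 2.2(i) concludes the proof. □

It is observed in [1, Section 3] that the reduction to stationary points remains valid when $A$ is only strictly $\mathcal K$-copositive. For the spectrum, this relaxation removes the obstruction.

**Proposition 4.2.** Every admissible set $S$ is the spectrum of an instance in $\mathbb R^{12}$ with $A,B,C$ diagonal, $A$ strictly $\mathcal K$-copositive and $-C$ PD.

*Proof.* Let $S_+=S\cap(0,\infty)$ and $\nu=-\min S$. Corollary 3.4(i), with $r$ sufficiently negative, gives a cone $\mathcal K_1\subset\mathbb R^6$ and a diagonal $R$ such that

$$\sigma(R,\mathcal K_1)=\{-1/\lambda:\lambda\in S_+\}.$$

The maximum of $x^tRx$ over the unit vectors of $\mathcal K_1$ belongs to this set, by the first order optimality condition. Hence $-R$ is strictly $\mathcal K_1$-copositive.

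Take $Q(\lambda)=-(\lambda+\nu)(\lambda R+I)$, so that $A=-R$ and $C=-\nu I$. For $\lambda>0$, $Q(\lambda)$ is a positive multiple of $(-1/\lambda)I-R$. For $\lambda\le0$, the matrix $\lambda R+I$ is strictly $\mathcal K_1$-copositive. The spectrum is therefore $S_+\cup\{-\nu\}$. Apply the same construction to $-S$, change the sign of $B$, and take the product of the two blocks. □

Symmetry of $B$ is essential as well.

**Proposition 4.3.** If $A$ and $-C$ are symmetric and PD but $B$ is arbitrary, the sum in (2.1) is unbounded already over polyhedral cones in $\mathbb R^3$.

*Proof.* Put $x(r)=(1,r,r\log r)^t$ and $r_i=3^i$. Let $\mathcal K$ be generated by $x(r_1),\dots,x(r_m)$. Define $Q_\varepsilon$ by

$$A=\operatorname{diag}(1,0,0)+\varepsilon I,\qquad B=\begin{pmatrix}0&0&0\\0&-1&-1\\0&1&0\end{pmatrix},\qquad C=-\varepsilon I.$$

For $r,s>0$, a direct computation gives

$$x(s)^tQ_0(r^2)x(r)=r^3s\Big(\frac rs-1-\log\frac rs\Big),$$

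which is positive when $s\ne r$. Let $\lambda_i(\varepsilon)$ be the positive root of $x(r_i)^tQ_\varepsilon(\lambda)x(r_i)$. It tends to $r_i^2$ as $\varepsilon\downarrow0$. For small $\varepsilon>0$, the vector $Q_\varepsilon(\lambda_i(\varepsilon))x(r_i)$ is thus orthogonal to $x(r_i)$ and has positive inner product with every other generator. Hence each $\lambda_i(\varepsilon)$ is an eigenvalue.

Negative eigenvalues exist by [1, Theorem 2.7]. Let $\lambda<0$ be one, with an eigenvector $x$ whose first coordinate is $1$. Since $x^tBx\le0$, condition (1.3) gives $\lambda^2\le\varepsilon\|x\|^2$. Such vectors $x$ lie in a fixed polytope, so $\nu\to0$. Therefore $\nu\le\lambda_1(\varepsilon)$ for small $\varepsilon$, while the sum in (2.1) tends to $(m-1)/2$. As $m$ is arbitrary, the result follows. □

## 5 Conclusions

For definite instances of unrestricted dimension, the existence of eigenvalues of both signs proved in [1] cannot be strengthened, beyond compactness of the spectrum and the exclusion of zero. In dimension $n$ there is a further restriction, namely (2.1), whose constant $2(n-1)$ is optimal. It determines the least dimension of a definite realization within an absolute factor for every admissible set, and exactly for the sets of Theorem 3.5(ii).

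We have not optimized the constants in the upper bound of (1.4). The exact asymptotic behaviour of $n(\{-1\}\cup[1,L])/\log L$ remains open, as does the best constant in Proposition 4.1.
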